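\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{as}{Assumption}

\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Bayesian Incentive Compatibility under Almost Complete Information: Two Alternatives versus Three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without transfers, only dictatorships are ex ante Pareto efficient and Bayesian incentive compatible under a prior with a positive density. We ask what can be achieved approximately when correlation is so strong that each agent can nearly predict everybody's payoffs. A social choice function is \emph{robustly attainable} if exactly incentive compatible rules, tailored to the prior, approximate it along every sequence of priors with vanishing prediction error and a given limit distribution of payoffs. We characterize these functions under a nondegeneracy condition on the limit distribution, which holds whenever it has a density. With two alternatives, they are the strategy-proof functions. With three or more, they are the functions that are incentive compatible under complete information; if there are at least three agents, every function qualifies, including the first best. We also find the exact worst-case welfare loss of the second-best rule for two alternatives, over all priors with a positive density.
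\end{abstract}

\section{Introduction}

Kikuchi and Koriyama (2023) show that when payoffs are private and transfers are unavailable, a social choice function that is ex ante Pareto efficient and Bayesian incentive compatible must be dictatorial. Their theorem allows any correlation among the agents' payoffs. It does not say how large the conflict is, and they leave open the form of the second-best rule and its welfare loss.

We answer these questions in the limit of strong correlation, where each agent can predict the whole payoff profile with a small expected error. With exactly complete information and three agents there is no incentive problem, because a lone dissenter can be ignored. With a small error this argument fails. Some types think that they may be pivotal and misreport, other types respond to them, and the distortion can spread through the whole type space. The issue is whether a designer who knows the prior can always stop this contagion without money.

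The answer depends on the number of alternatives. With two, the designer cannot: the only rules that can be approximated under all such priors are the strategy-proof ones, which ignore preference intensities. With three or more, the designer can, provided that in the limit no agent is completely indifferent and no two agents have identical or exactly opposite preferences over lotteries. Every rule that is incentive compatible under complete information is then a limit of exactly Bayesian incentive compatible rules. We assume a common prior with a positive density, and nothing further about the form of the noise or about higher-order beliefs.

In particular, if the limit distribution has a positive density, a nondictatorial efficient rule can always be approximated if and only if there are at least three agents and at least three alternatives. The roles of two and three alternatives are thus the reverse of those in the Gibbard--Satterthwaite theorem.

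For two alternatives, our proof builds priors under which the agents' individual incentive constraints add up to a constraint against joint misreporting. For three or more, it rests on an estimate showing that lotteries can serve as money for one agent at a time, at a cost that does not depend on the size of the type space. An argument over many scales then shows that a small amount of this money is enough to stop the contagion.

\subsection{Related literature}

Besides Kikuchi and Koriyama (2023), B\"orgers and Postl (2009) and Ehlers et al.\ (2020) prove that exact efficiency is unattainable, in their cases with independent types. For two alternatives and independent types, Azrieli and Kim (2014) identify the second-best rules as weighted majority rules. Schmitz and Tr\"oger (2012) show that correlation can allow an improvement on majority rule. Jackson and Sonnenschein (2007) obtain approximate efficiency by linking many decisions; we have only one.

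With transfers, correlation is known to be powerful (Cr\'emer and McLean 1988). McLean and Postlewaite (2002) obtain approximate efficiency in exchange economies when agents are informationally small relative to the variability of their beliefs. The closest positive results without transfers are those of Gerardi, McLean and Postlewaite (2009), for experts with accurate signals from a finite set, and Ambrus and Lu (2014), for particular classes of noise and a sufficiently large state space. Our bounds are uniform over type spaces and need no condition on the variability of beliefs. Oury and Tercieux (2012) and Pei and Strulovici (2023) require a single mechanism to work across perturbations of the information structure, whereas our mechanism depends on the prior.

On the negative side, Kattwinkel et al.\ (2026) show that correlation reduces what can be elicited from two agents with opposed interests in a binary decision. Their argument uses two-person zero-sum games. Our binary result holds for any number of agents, so it covers cases in which complete information would allow everything. It gives a worst-case foundation for dominant strategies in the spirit of Chung and Ely (2007), here with a common prior. See Bachrach et al.\ (2026) for recent results of this kind in auctions.

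Several tools are borrowed. The contagion is that of Rubinstein (1989) and Carlsson and van Damme (1993), and our binary construction uses the noise structure of the latter. Exponential signals appear in the worst-case information structures of Brooks and Du (2021). Moving the outcome in a direction to which another agent is indifferent is the idea of Battaglini (2002). Subtracting interim expectations goes back to d'Aspremont and G\'erard-Varet (1979). Reading multipliers on incentive constraints as a Markov chain follows Hart and Schmeidler (1989) and Myerson (1997).

\section{The characterization theorem}

There is a set $I=\{1,\dots,n\}$ of agents and a set $X$ of $m$ alternatives, with $n,m\geq2$. The \emph{type} of agent $i$ is her payoff vector $u_i\in[0,1]^m$, and $\Omega:=[0,1]^{mn}$ is the set of profiles. We write $U$ for the random profile and $|\cdot|$ for the Euclidean norm. A \emph{prior} is a distribution on $\Omega$ with an almost everywhere positive density.

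A \emph{social choice function} (SCF) is a Borel map $f:\Omega\to\Delta(X)$. It is \emph{Bayesian incentive compatible} (BIC) under a density $p$ if, for every $i$, almost every $u_i$ and every $v_i$,
\[
\int u_i\cdot\big(f(v_i,u_{-i})-f(u)\big)\,p(u)\,du_{-i}\leq0.
\]
It is \emph{strategy-proof} if $u_i\cdot f(v_i,u_{-i})\leq u_i\cdot f(u)$ for all $i$, $u$ and $v_i$.

Let $Z:=\{z\in\R^m:\sum_xz^x=0\}$. For a nonconstant payoff vector $u_i$, let $w(u_i)$ be its orthogonal projection on $Z$, scaled to length one. This vector represents the agent's preferences over lotteries. Throughout, we fix a probability distribution $\mu$ on $\Omega$ that satisfies the following condition.

\begin{as}\label{as:mu}
With $\mu$-probability one, no $U_i$ is a constant vector and, if $m\geq3$, $w(U_i)\neq\pm w(U_j)$ for all $i\neq j$.
\end{as}

Every distribution with a density satisfies Assumption \ref{as:mu}, but $\mu$ need not have one.

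The \emph{prediction error} of a distribution $P$ is
\[
e(P):=\max_i\ \inf_Y\ \E_P|Y(U_i)-U|,
\]
where $Y$ ranges over Borel maps from $[0,1]^m$ to $\Omega$. A sequence of priors $(P_k)$ \emph{approaches complete information} if $P_k\to\mu$ weakly and $e(P_k)\to0$.

One example is a factor model: $U_i$ equals $h_i(\theta)$ plus vanishing noise, where $\theta$ is a common factor in a compact set, each $h_i$ is continuous and injective, and $\mu$ is the law of $(h_i(\theta))_i$. Such sequences of priors exist for every $\mu$. Indeed, approximate $\mu$ by a finitely supported distribution whose atoms differ in every agent's component, spread each atom over a tiny cube, and mix in a little of the uniform distribution.

An SCF $F$ is \emph{attainable along} $(P_k)$ if there are SCFs $f_k$, each BIC under $P_k$, such that
\[
\E_{P_k}[\psi(U)\cdot f_k(U)]\to\E_\mu[\psi(U)\cdot F(U)]\quad\text{for every continuous }\psi:\Omega\to\R^m.
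\]
That is, the joint distribution of the profile and the chosen alternative converges to the one generated by $F$. We call $F$ \emph{robustly attainable} if it is attainable along every sequence that approaches complete information.

Under complete information, each agent can be asked to announce the whole profile. We call $F$ \emph{Nash incentive compatible} if there is a Borel map $G:\Omega^n\to\Delta(X)$ with $G(u,\dots,u)=F(u)$ such that, for every $i$ and $\mu\times\mu$-almost every $(u,v)$,
\[
u_i\cdot G(u,\dots,u,v,u,\dots,u)\leq u_i\cdot F(u),
\]
where $v$ is in position $i$. If $n\geq3$, every $F$ has this property, because $G$ can ignore a single dissenter. If $n=2$, it is a version of the self-selection condition of two-person implementation (see Dutta and Sen 1991).

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{as:mu} holds.
\begin{enumerate}
\item[(a)] If $m=2$, an SCF is robustly attainable if and only if it coincides $\mu$-almost surely with a strategy-proof SCF.
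\item[(b)] If $m\geq3$, an SCF is robustly attainable if and only if it is Nash incentive compatible. In particular, if also $n\geq3$, every SCF is robustly attainable.
\end{enumerate}
\end{theorem}

\section{Proof of the theorem}

Part (a) follows from a construction of unfavorable priors (Proposition \ref{prop:binary}). For part (b), we show that information on which the agents nearly always agree can be elicited (Proposition \ref{prop:labels}). We then deduce sufficiency (Proposition \ref{prop:suff}) and prove necessity (Proposition \ref{prop:nec}). Both parts use the following closure property.

\begin{lem}\label{lem:closed}
Let $p_k\to p$ in $L^1$ be densities on $\Omega$, not necessarily positive. Let $\hat u_{i,k}:[0,1]^m\to[0,1]^m$ be Borel maps converging almost everywhere to the identity. Suppose that the SCFs $f_k$ satisfy
\[
\int\hat u_{i,k}(u_i)\cdot\big(f_k(v_i,u_{-i})-f_k(u)\big)\,p_k(u)\,du_{-i}\leq0
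\]
for every $i$ and almost every $(u_i,v_i)$. Then a subsequence of $(f_k)$ converges weak$^*$ in $L^\infty$ to an SCF that is BIC under $p$.
\end{lem}

\begin{proof}
Pass to a subsequence with a weak$^*$ limit $f$, which we may take to be an SCF. Integrate the inequality against a bounded nonnegative function of $(u_i,v_i)$. Since $\hat u_{i,k}p_k\to u_ip$ in $L^1$, we can pass to the limit. Hence $f$ satisfies the BIC inequality for almost every $(u_i,v_i)$.

It remains to cover every report. View $v_i\mapsto f(v_i,\cdot)$ as a Borel map into a ball of $L^\infty$, which is compact and metrizable in the weak$^*$ topology. Let $N_i$ be the null set of reports whose image lies outside the support of the image of Lebesgue measure. For almost every $u_i$, the BIC inequality is a weak$^*$ closed condition on $f(v_i,\cdot)$ that holds for almost every $v_i$. It therefore holds for every $v_i\notin N_i$. Modify $f$ by treating each report in $N_i$ as one fixed report outside $N_i$, for each $i$. The result equals $f$ almost everywhere and is BIC.
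\end{proof}

\subsection{Two alternatives}

Let $X=\{a,b\}$, and identify a lottery with the probability of $a$. Put $A(u):=\{i:u_i^a>u_i^b\}$. Let $\mathcal M$ be the set of SCFs of the form $u\mapsto\varphi(A(u))$, where $\varphi:2^I\to[0,1]$ is nondecreasing under inclusion. These SCFs are strategy-proof. Conversely, changing one report at a time shows that a strategy-proof SCF agrees with a member of $\mathcal M$ at all profiles without indifference.

Our building block is a common clock that the agents read with noise. Given $\alpha\in(0,1)$, let $S$ have the density
\[
\rho(s):=\begin{cases}e^{s/\alpha}&\text{if }s<0,\\ e^{-s/(1-\alpha)}&\text{if }s\geq0,\end{cases}
\]
so that $S<0$ with probability $\alpha$. Agent $i$ observes $S_i=S+\varepsilon\xi_i$, where $\varepsilon>0$ and the $\xi_i$ are standard normal, independent of each other and of $S$.

\begin{lem}\label{lem:clock}
Suppose that each agent has a threshold $s_i^*\in[-\infty,\infty]$ such that she strictly prefers $b$ when $S_i<s_i^*$ and strictly prefers $a$ otherwise. Let $f:\R^n\to[0,1]$ be a Borel rule under which reporting $S_i$ truthfully is almost surely a best response to truthful reports. Then
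\[
\E[f(S_1,\dots,S_n)\mid S<0]\leq\E[f(S_1,\dots,S_n)\mid S\geq0].
\]
\end{lem}

\begin{proof}
The density $p$ of $(S_1,\dots,S_n)$ is smooth and has integrable partial derivatives. Fix $i$ and $h>0$, and let $e_i$ be the $i$th unit vector of $\R^n$. If $s_i<s_i^*$, type $s_i$ does not gain by reporting $s_i+h$. If $s_i\geq s_i^*$, type $s_i+h$ does not gain by reporting $s_i$. Integrating these constraints gives
\[
\int\big(f(s+he_i)-f(s)\big)p_h(s)\,ds\geq0,\qquad
p_h(s):=\begin{cases}p(s)&\text{if }s_i<s_i^*,\\ p(s+he_i)&\text{if }s_i\geq s_i^*.\end{cases}
\]
Equivalently, $\int f(s)\,h^{-1}\big(p_h(s)-p_h(s-he_i)\big)ds\leq0$.

Outside the strip $s_i^*\leq s_i<s_i^*+h$, the factor multiplying $f$ is a forward or a backward difference quotient of $p$. On the strip it is the sum of the two. As $h\to0$, it therefore converges to $\partial_ip$ in $L^1$, and so $\int f\,\partial_ip\leq0$.

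Let $\phi$ be the density of $\varepsilon\xi_i$. Then $\sum_i\partial_ip(s)=\int\rho'(r)\prod_i\phi(s_i-r)\,dr$. Moreover, $\rho'=\rho/\alpha$ on the negative half-line and $\rho'=-\rho/(1-\alpha)$ on the positive one. Summing over the agents gives
\[
0\geq\int f\sum_i\partial_ip=\E[f\mid S<0]-\E[f\mid S\geq0].\qedhere
\]
\end{proof}

\begin{prop}\label{prop:binary}
Let $m=2$ and let $\psi:\Omega\to\R$ be continuous. There is a sequence $(P_k)$ approaching complete information such that
\[
\limsup_k\ \sup_{f\text{ BIC under }P_k}\E_{P_k}[\psi f]\ \leq\ \max_{F\in\mathcal M}\E_\mu[\psi F].
\]
\end{prop}

\begin{proof}
The distribution $\mu$ is a weak limit of finitely supported distributions without indifference. The right-hand side converges along such a sequence, because $A(\cdot)$ is $\mu$-almost everywhere locally constant. By a diagonal argument, we may assume that $\mu$ has finite support.

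\textit{Pairing the profiles.} Form a network on the support of $\mu$. A source is joined to each $v$ with $\psi(v)>0$ by an arc of capacity $\mu(v)\psi(v)$. Each $v'$ with $\psi(v')<0$ is joined to a sink by an arc of capacity $\mu(v')|\psi(v')|$. An arc of infinite capacity joins such a $v$ to such a $v'$ whenever $A(v)\subseteq A(v')$. Let $y$ be a maximum flow and $\bar y$ its value.

By the max-flow min-cut theorem, some cut has capacity $\bar y$. Let $F\in\mathcal M$ choose $a$ at $u$ if $A(u)\supseteq A(v)$ for some $v$ on the source side of this cut with $\psi(v)>0$, and choose $b$ otherwise. The cut has finite capacity, so every $v'$ with $\psi(v')<0$ at which $F$ chooses $a$ is on the source side. Hence, with $\psi_+:=\max\{\psi,0\}$,
\begin{equation}\label{eq:cut}
\E_\mu[\psi F]\geq\E_\mu[\psi_+]-\bar y.
\end{equation}

Now split $\mu$ into components. Each arc $(v,v')$ with positive flow gives a \emph{paired} component, with mass $y(v,v')/\psi(v)$ on $v$ and mass $y(v,v')/|\psi(v')|$ on $v'$. The capacities ensure that these masses are available. The mass left on each profile forms a \emph{single} component.

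\textit{The information structure.} Fix $\varepsilon>0$. For each agent $i$, each component and each profile $v$ in that component, choose a small square in $[0,1]^2$ whose points are within $\varepsilon$ of $v_i$ and rank the alternatives as $v_i$ does. Choose the squares of each agent pairwise disjoint.

Define a distribution $Q_\varepsilon$ by first drawing a component according to its mass. In a single component, draw the types independently and uniformly from their squares. In a paired component $(v,v')$, run the clock with $\alpha$ equal to the share of $v$ in the component. The type of agent $i$ is the image of $S_i$ under a Borel bijection that takes $(-\infty,0)$ onto her square for $v$, takes $[0,\infty)$ onto her square for $v'$, and preserves null sets in both directions. Such a bijection exists because atomless standard probability spaces are isomorphic.

The distribution $Q_\varepsilon$ has a density, and an agent's type reveals the component and her own clock reading. The probability that every $S_i$ has the sign of $S$ tends to one as $\varepsilon\to0$. Thus $Q_\varepsilon\to\mu$ weakly and $e(Q_\varepsilon)\to0$.

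\textit{The bound.} Let $f$ be BIC under $Q_\varepsilon$. In a paired component we have $A(v)\subseteq A(v')$, so Lemma \ref{lem:clock} applies with thresholds in $\{-\infty,0,\infty\}$. The contribution of this component to $\E_{Q_\varepsilon}[\psi f]$ is
\[
y(v,v')\big(\E[f\mid S<0]-\E[f\mid S\geq0]\big)+o(1)\leq o(1)
\]
as $\varepsilon\to0$, uniformly in $f$. The single components together contribute at most $\E_\mu[\psi_+]-\bar y+o(1)$. By \eqref{eq:cut}, $\E_{Q_\varepsilon}[\psi f]\leq\E_\mu[\psi F]+o(1)$.

Finally, mix $Q_\varepsilon$ with the uniform distribution to obtain a positive density. By Lemma \ref{lem:closed}, the weight on the uniform distribution can be chosen smaller than $\varepsilon$ and so small that the supremum over BIC rules rises by at most $\varepsilon$.
\end{proof}

This proves Theorem \ref{thm:main}(a). A member of $\mathcal M$ is BIC under every prior and is $\mu$-almost everywhere continuous, so it is robustly attainable. Suppose instead that $F$ agrees almost surely with no member of $\mathcal M$. The measures $F'\,d\mu$ with $F'\in\mathcal M$ form a weak$^*$ compact convex set that does not contain $F\,d\mu$. Hence some continuous $\psi$ satisfies $\E_\mu[\psi F]>\max_{F'\in\mathcal M}\E_\mu[\psi F']$, and $F$ is not attainable along the sequence of Proposition \ref{prop:binary}.

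\subsection{Three or more alternatives}

Let $m\geq3$ and $\kappa\in(0,1)$. Two unit vectors $w,w'\in Z$ are \emph{$\kappa$-separated} if $|w\cdot w'|<1-\kappa$. Two agents are $\kappa$-separated at a profile if their vectors $w(u_i)$ and $w(u_j)$ are defined and $\kappa$-separated.

Suppose that each agent attaches a \emph{label} $c_i(u_i)$ to her type. The maps $c_i$ are Borel and take values in a finite set $\mathcal C$ with a distinguished element $0$. Let $G:\mathcal C^n\to\Delta(X)$ and $\zeta>0$. A profile $u$ is \emph{good} if all agents have the same label $c$ and, in case $c\neq0$:
\begin{enumerate}
\item[(i)] every two agents are $\kappa$-separated;
\item[(ii)] $w(u_i)\cdot\big(G(c,\dots,c',\dots,c)-G(c,\dots,c)\big)<\zeta$ for all $i$ and all $c'\in\mathcal C$, where $c'$ is in position $i$.
\end{enumerate}
The label $0$ marks types whose incentives we do not try to control. Write $g(u):=G(c_1(u_1),\dots,c_n(u_n))$.

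\begin{prop}\label{prop:labels}
There is a constant $C=C(n,m,\kappa)$ and, for each $\delta>0$, a number $\varepsilon=\varepsilon(n,m,\kappa,\delta)>0$ with the following property. For any labels, any $G$ and $\zeta$, and any prior $P$ under which the profile is good with probability greater than $1-\varepsilon$, there is a BIC SCF $f$ with
\begin{equation}\label{eq:goal}
\E_P|f-g|\leq\delta+C\zeta+3\sum_iP\{c_i=0\}.
\end{equation}
\end{prop}

We first work with finite type spaces. Agent $i$ has a random type $T_i$ in a finite set $\Theta_i$, each element of which has positive probability. The joint distribution is arbitrary. Each type $t\in\Theta_i$ has a label $c_i(t)$ and a unit preference vector $w_i(t)\in Z$.

Take numbers $\gamma_i(t,r)\geq0$, to be used as multipliers on the constraint that type $t$ does not gain by reporting $r$. Define
\[
L_ih(t):=\sum_{r\in\Theta_i}\gamma_i(t,r)\big(h(r)-h(t)\big).
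\]
This is the generator of a continuous-time Markov chain on $\Theta_i$. On functions of the type profile, $L_i$ acts on the $i$th argument. Write $\|\cdot\|$ for the maximum of the Euclidean norm of a function. For an $\R^m$-valued function $H$ of the type profile, put
\[
\Gamma_i(H):=\E[w_i\cdot L_iH],\qquad\Gamma(H):=\sum_i\Gamma_i(H),
\]
and let
\[
\Lambda:=\max\{|\Gamma(H)|:H\text{ takes values in }Z,\ \|H\|\leq1\}.
\]
Thus $\Gamma(f)$ is the weighted sum of all gains from misreporting under $f$, and $\Lambda$ measures how far changes in the lotteries can move that sum.

The next lemma bounds, in terms of $\Lambda$, the effect that a payment $\langle y(T_i),z(T_j)\rangle$ to agent $i$ alone would have. This is the sense in which lotteries serve as money. It is essential that the bound does not depend on the dimension $N$ or on the type spaces.

\begin{lem}\label{lem:money}
There are a constant $C_0$ and a bounded nonnegative function $\omega$ on pairs of unit vectors of $Z$, both depending only on $m$ and $\kappa$, such that $\omega\geq1$ on $\kappa$-separated pairs and
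\[
\Big|\E\big[\omega(w_i,w_j)\,\langle L_iy(T_i),z(T_j)\rangle\big]\Big|\leq C_0\Lambda\|y\|\|z\|
\]
for all $i\neq j$, all $N$, and all $y:\Theta_i\to\R^N$ and $z:\Theta_j\to\R^N$.
\end{lem}

\begin{proof}
By compactness, there are finitely many pairs $(\chi,\chi')$ of smooth compactly supported functions from $Z$ to $[0,1]$ with the following properties for unit vectors $w,w'$. If $|w\cdot w'|\leq1-\kappa$, then $\chi(w)\chi'(w')=1$ for some pair. If $|w\cdot w'|\geq1-\kappa/2$, then $\chi(w)\chi'(w')=0$ for every pair. Let $\omega(w,w')$ be the sum of $\chi(w)^2\chi'(w')^2$ over these pairs.

It suffices to treat one pair, and to take $\|y\|,\|z\|\leq1$. Write $\chi_i(t):=\chi(w_i(t))$ for $t\in\Theta_i$ and $\chi_j(t):=\chi'(w_j(t))$ for $t\in\Theta_j$. In this proof, $\lesssim$ hides factors that depend only on $m$ and $\kappa$. For a function $k$ on $\Theta_i^2$ and a function $h$ on $\Theta_i$, write
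\[
\int_ik:=\sum_{t,r\in\Theta_i}P\{T_i=t\}\,\gamma_i(t,r)\,k(t,r),\qquad\Delta h:=h(t)-h(r).
\]
Let $\E_t$ denote expectation given $T_i=t$.

\textit{Step 1: functions of one agent's type.} For $h:\Theta_i\to\R$ and $\beta:\Theta_i\to Z$, we claim that
\begin{equation}\label{eq:own}
\int_i|\Delta w_i|^2\leq2\Lambda,\qquad
\Big|\int_i\Delta h\Big|\leq2\Lambda\|h\|,\qquad
\Big|\int_i\Delta w_i\cdot\beta(r)\Big|\leq3\Lambda\|\beta\|.
\end{equation}
If $H$ depends only on the type of $i$, then $\Gamma(H)=\int_iw_i(t)\cdot(H(r)-H(t))$. Since $w_i(t)\cdot w_i(r)=1-\frac12|\Delta w_i|^2$, we obtain
\begin{align*}
\Gamma(w_i)&=-\tfrac12\int_i|\Delta w_i|^2,\\
\Gamma(hw_i)&=-\int_i\Delta h-\tfrac12\int_ih(r)|\Delta w_i|^2,\\
\Gamma(\beta)&=\int_i\Delta w_i\cdot\beta(r)-\int_i\Delta(w_i\cdot\beta).
\end{align*}
These identities give the three bounds in turn.

\textit{Step 2: a bet between two agents.} For $t\in\Theta_i$, let $\bar z(t):=\E_t[\chi_j(T_j)^2z(T_j)]$. Define
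\[
B_i(y,z):=\int_i\chi_i(r)^2\langle y(r),\Delta\bar z\rangle,\qquad
Q_i:=\sup_{N,\ \|z\|\leq1}\int_i\chi_i(r)^2|\Delta\bar z|^2.
\]
Define $B_j$ and $Q_j$ by exchanging the roles of $i$ and $j$. Both suprema are finite, because the type sets are finite and $|\Delta\bar z|\leq2$. Put
\[
R:=\Lambda+\sqrt{\Lambda(Q_i+Q_j)}.
\]
We claim that
\begin{equation}\label{eq:bet}
|B_i(y,z)|\lesssim R.
\end{equation}

Choose a smooth compactly supported map $D:Z\times Z\to Z$ such that
\[
D(w,w')=\frac{w-(w\cdot w')w'}{1-(w\cdot w')^2}
\]
for unit vectors with $|w\cdot w'|\leq1-\kappa/2$. For these vectors, $w\cdot D=1$ and $w'\cdot D=0$. A Fourier expansion on a large cube gives
\[
D(w,w')=\sum_sd_s\,\phi_s(w)\,\phi'_s(w')
\]
for unit vectors, with real functions $|\phi_s|,|\phi_s'|\leq1$ and vectors $d_s$ such that $\sum_s|d_s|\lesssim1$. Let
\[
H:=\chi_i^2\chi_j^2\,\langle y,z\rangle\,D(w_i,w_j),\qquad
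H^\circ:=H-\E[H\mid T_i]-\E[H\mid T_j].
\]
The function $H^\circ$ takes values in $Z$ and depends only on the types of $i$ and $j$. Hence $|\Gamma_i(H^\circ)+\Gamma_j(H^\circ)|\lesssim\Lambda$.

The operator $L_i$ annihilates $\E[H\mid T_j]$. Writing $w_i(t)=w_i(r)+\Delta w_i$, we get
\begin{align*}
\Gamma_i(H^\circ)&=\int_iw_i(t)\cdot(\E_t-\E_r)H(r,T_j)\\
&=B_i(y,z)+\int_i\Delta w_i\cdot(\E_t-\E_r)H(r,T_j).
\end{align*}
With $z_s:=\phi_s'(w_j)z$, the last integral is at most
\[
\sum_s|d_s|\int_i|\Delta w_i|\,\chi_i(r)\,|\Delta\bar z_s|\lesssim\sqrt{\Lambda Q_i}
\]
in absolute value, by the Cauchy--Schwarz inequality and \eqref{eq:own}. The same computation applies to agent $j$, except that the first term vanishes because $w_j\cdot H=0$. So $|\Gamma_j(H^\circ)|\lesssim\sqrt{\Lambda Q_j}$, and \eqref{eq:bet} follows.

\textit{Step 3: changes in the cutoff.} Suppose that $|k|\leq1$ and $|k(t,r)-k(r,r)|\leq2|\Delta\bar z|$. We claim that
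\begin{equation}\label{eq:cutoff}
\Big|\int_i\Delta(\chi_i^2)\,k\Big|\lesssim R.
\end{equation}
By Taylor's formula,
\[
\Delta(\chi_i^2)=2\chi_i(r)\,\nabla\chi(w_i(r))\cdot\Delta w_i+O(|\Delta w_i|^2).
\]
The remainder contributes $O(\Lambda)$, by the first bound in \eqref{eq:own}. The linear term times $k(r,r)$ contributes $O(\Lambda)$, by the third bound. The linear term times $k(t,r)-k(r,r)$ contributes $O(\sqrt{\Lambda Q_i})$, by the Cauchy--Schwarz inequality.

\textit{Step 4: closing the estimate.} Expanding both sides verifies the identities
\begin{align}
\chi_i(r)^2|\Delta\bar z|^2
&=\Delta\big(\chi_i^2|\bar z|^2\big)-\Delta(\chi_i^2)\,|\bar z(t)|^2-2\chi_i(r)^2\langle\bar z(r),\Delta\bar z\rangle,\label{eq:idA}\\
\chi_i(t)^2\langle y(r)-y(t),\bar z(t)\rangle
&=-\Delta\big(\chi_i^2\langle y,\bar z\rangle\big)+\Delta(\chi_i^2)\,\langle y(r),\bar z(t)\rangle+\chi_i(r)^2\langle y(r),\Delta\bar z\rangle.\label{eq:idB}
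\end{align}
Apply $\int_i$. In each identity, the three terms on the right are $O(R)$ by \eqref{eq:own}, \eqref{eq:cutoff} and \eqref{eq:bet}, respectively. In \eqref{eq:idA}, we use \eqref{eq:bet} with $\bar z$ in place of $y$.

Thus \eqref{eq:idA} gives $Q_i\lesssim R$, and by symmetry $Q_j\lesssim R$. Since $Q_i+Q_j$ is finite, the definition of $R$ now implies $Q_i+Q_j\lesssim\Lambda$, and so $R\lesssim\Lambda$. The integral of the left side of \eqref{eq:idB} is $\E[\chi_i^2\chi_j^2\langle L_iy,z\rangle]$. It is therefore $O(\Lambda)$, as required.
\end{proof}

At a good profile with a nonzero label, an agent gains less than $\zeta$ by changing her label unless another agent changes hers too. The next proof runs the Markov chains for a short time, chosen so that such double changes are rare compared with the elapsed time.

\begin{lem}\label{lem:finite}
The statement of Proposition \ref{prop:labels} holds for finite type spaces.
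\end{lem}

\begin{proof}
Here $\lesssim$ hides factors that depend only on $n$, $m$ and $\kappa$. The rules $f:\prod_i\Theta_i\to\Delta(X)$ form a compact convex set, the function $\E|f-g|$ is convex and continuous, and the incentive constraints are linear. By the minimax theorem,
\[
\min_{f\text{ BIC}}\E|f-g|=\sup_{\gamma\geq0}\ \min_f\big(\E|f-g|+\Gamma(f)\big).
\]
We therefore fix $\gamma$ and look for a rule $f$, not necessarily BIC, for which $\E|f-g|+\Gamma(f)$ is at most the right side of \eqref{eq:goal}.

Suppose first that $\Lambda\geq2m$. Take a $Z$-valued $H$ with $\|H\|\leq1$ and $\Gamma(H)=-\Lambda$, and let $f$ be the uniform lottery plus $H/m$. Two lotteries are at most $\sqrt2$ apart, so $\E|f-g|+\Gamma(f)\leq\sqrt2-2<0$. From now on, assume that $\Lambda<2m$.

\textit{Step 1: stopped chains.} For $\tau\in(0,1)$, let $\sigma_i(t):=1/\tau$ if $c_i(t)\neq0$, and $\sigma_i(t):=1$ otherwise. Start the chain with generator $L_i$ at $t$, and stop it at the rate $\sigma_i$ of its current state. Let $K_i^\tau(t,\cdot)$ be the law of the state at which it stops. Regarding $\sigma_i$ as a diagonal matrix, we have $K_i^\tau=(\sigma_i-L_i)^{-1}\sigma_i$, so that
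\begin{equation}\label{eq:resolvent}
L_iK_i^\tau=\sigma_i(K_i^\tau-\mathrm{Id}).
\end{equation}
If $c_i(t)\neq0$, let $q_i^\tau(t)$ be the probability that the stopped state has a label other than $c_i(t)$. If $c_i(t)=0$, put $q_i^\tau(t):=0$.

Fix $i\neq j$. Define two vectors indexed by the nonzero labels:
\[
y^\tau(t_i):=\big(K_i^\tau(t_i,\{c_i=c\})\big)_{c\neq0},\qquad
z(t_j):=\big(\mathbf 1\{c_j(t_j)=c\}\big)_{c\neq0}.
\]
Both have norm at most one. By \eqref{eq:resolvent}, $\langle L_iy^\tau,z\rangle$ equals $-q_i^\tau/\tau$ at good profiles, and has absolute value at most $1/\tau$ at all profiles. At good profiles with a nonzero label, $\omega(w_i,w_j)\geq1$. Hence, for every $\beta:\Theta_j\to[0,1]$,
\begin{equation}\label{eq:test}
\frac{\E[\beta q_i^\tau]}{\tau}\leq-\E\big[\omega(w_i,w_j)\langle L_iy^\tau,\beta z\rangle\big]+(1+\sup\omega)\frac{\varepsilon}{\tau}.
\end{equation}

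\textit{Step 2: choosing the time scale.} Let $J\geq2$ be an integer, to be fixed at the end. Put $\tau_k:=J^{-k}$ for $k=1,\dots,J$, and $\varepsilon:=J^{-J-1}$. Then $\varepsilon/\tau_k\leq1/J$ for all $k$. Write $q_i^k$ for $q_i^{\tau_k}$. Taking $\beta=1$ in \eqref{eq:test} and applying Lemma \ref{lem:money} gives
\begin{equation}\label{eq:single}
\E[q_i^k]\lesssim\tau_k\quad\text{for all $i$ and $k$}.
\end{equation}

Next we test all the scales at once. Define functions on $\Theta_j$ by
\[
\beta_k:=\max_{k\leq l\leq J}q_j^l-\max_{k<l\leq J}q_j^l,
\]
where an empty maximum is zero. They are nonnegative and their sum is at most one. So the concatenated vector $(\beta_1z,\dots,\beta_Jz)$ has norm at most one, while $(y^{\tau_1},\dots,y^{\tau_J})$ has norm at most $\sqrt J$. Sum \eqref{eq:test} over $k$, and apply Lemma \ref{lem:money} once to these two vectors:
\[
\sum_{k=1}^J\frac{\E[\beta_kq_i^k]}{\tau_k}\lesssim\sqrt J.
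\]
Now $q_j^k\leq\beta_k+\sum_{l>k}q_j^l$, and $\sum_{l>k}\E[q_j^l]\lesssim\tau_k/J$ by \eqref{eq:single}. Therefore $\sum_k\E[q_i^kq_j^k]/\tau_k\lesssim\sqrt J$. Summing over the pairs of agents, we find one scale $\tau=\tau_k$ for which
\begin{equation}\label{eq:double}
\sum_{i\neq j}\E[q_i^\tau q_j^\tau]\lesssim\frac{\tau}{\sqrt J}.
\end{equation}

\textit{Step 3: the rule.} Given a type profile, run the agents' chains independently with this $\tau$. Let $s=(s_1,\dots,s_n)$ be the labels of the stopped states, and let $f$ be the expectation of $G(s)$. By \eqref{eq:single},
\[
\E|f-g|\leq\sqrt2\sum_i\big(P\{c_i=0\}+\E[q_i^\tau]\big)\leq\sqrt2\sum_iP\{c_i=0\}+O(1/J).
\]
By \eqref{eq:resolvent},
\[
\Gamma_i(f)=\E\big[\sigma_i\,w_i\cdot\big(G(s)-G(c_i,s_{-i})\big)\big].
\]
We split this expectation into three parts.
\begin{itemize}
\item Profiles with $c_i=0$ contribute at most $\sqrt2\,P\{c_i=0\}$, since $\sigma_i=1$ there.
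\item The other profiles that are not good contribute at most $\sqrt2\,\varepsilon/\tau\leq\sqrt2/J$.
\item At a good profile with a nonzero label, the inner product is zero if the label of $i$ does not change. It is less than $\zeta$ if only her label changes, and at most $\sqrt2$ otherwise. The chains are independent, so these profiles contribute at most
\[
\frac1\tau\Big(\zeta\,\E[q_i^\tau]+\sqrt2\sum_{j\neq i}\E[q_i^\tau q_j^\tau]\Big)\lesssim\zeta+\frac1{\sqrt J},
\]
by \eqref{eq:single} and \eqref{eq:double}.
\end{itemize}
Altogether, for a constant $C=C(n,m,\kappa)$,
\[
\E|f-g|+\Gamma(f)\leq C\big(\zeta+J^{-1/2}\big)+3\sum_iP\{c_i=0\}.
\]
Choosing $J$ with $CJ^{-1/2}\leq\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:labels}]
Partition the types of agent $i$ by intersecting the dyadic cubes of side $2^{-k}$ with the level sets of $c_i$. Disregard null cells, and choose a nonconstant representative in each remaining cell. Let $\hat u_{i,k}(u_i)$ be the representative of the cell of $u_i$. The cells form a finite type space, with preference vectors given by the representatives.

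Conditions (i) and (ii) are strict inequalities. So almost every good profile has a good representative for all large $k$, and the finite model is good with probability greater than $1-\varepsilon$ for all large $k$. Lemma \ref{lem:finite} gives a rule $f_k$ that is BIC in the finite model and satisfies \eqref{eq:goal}. We regard it as an SCF that is constant on products of cells.

Let $p_k$ be the average of the density $p$ of $P$ over products of cells. By martingale convergence, $p_k\to p$ in $L^1$. Lemma \ref{lem:closed} yields a weak$^*$ limit $f$ that is BIC under $P$. It satisfies \eqref{eq:goal}, because $f\mapsto\E_P|f-g|$ is weak$^*$ lower semicontinuous.
\end{proof}

\begin{prop}\label{prop:suff}
If $m\geq3$, every Nash incentive compatible SCF is robustly attainable.
\end{prop}

\begin{proof}
Let $F$ be Nash incentive compatible with outcome function $G$, let $(P_k)$ approach complete information, and fix $\delta\in(0,1)$. By Assumption \ref{as:mu}, there are $\kappa>0$ and a compact set $\Omega'$ with $\mu(\Omega')>1-\delta$ on which every two agents are $\kappa$-separated. Let $C$ be the constant of Proposition \ref{prop:labels}, and put $\zeta:=\delta/C$.

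\textit{The labels.} Partition $\Omega$ into finitely many boxes whose boundaries relative to $\Omega$ are $\mu$-null. The nonzero labels are the boxes that meet $\Omega'$ and have positive $\mu$-measure. Let $c(u)$ be the box containing $u$ if that box is a label, and $c(u):=0$ otherwise. Then $\mu\{c(U)=0\}<\delta$.

For $c\neq0$, let $F_c$ be the $\mu$-average of $F$ over $c$. Take the boxes so small that:
\begin{itemize}
\item on each nonzero label, every two agents are $\kappa$-separated and each $w(u_i)$ varies by less than $\zeta/2$;
\item $\sum_{c\neq0}\int_c|F-F_c|\,d\mu<\delta$.
\end{itemize}
The first is possible by compactness of $\Omega'$, and the second because continuous functions are dense in $L^1(\mu)$.

\textit{The outcome function.} We define $\bar G$ on profiles of nonzero labels, and let it treat the label $0$ as one fixed nonzero label. If $n\geq3$, let $\bar G$ equal $F_c$ when at least $n-1$ labels equal $c$, and let it be arbitrary otherwise. If $n=2$, let $\bar G(c,c):=F_c$, and for $c\neq c'$ let $\bar G(c,c')$ be the $\mu\times\mu$-average of $G$ over $c\times c'$.

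Condition (ii) holds for $\bar G$ at every $u$ in a box $c\neq0$. For $n\geq3$ its left side is zero. For $n=2$ and $c'\neq c$, the average of $w(u_1')\cdot(G(v,u')-F(u'))$ over $v\in c'$ and $u'\in c$ is nonpositive. Replacing $w(u_1')$ by $w(u_1)$ gives
\[
w(u_1)\cdot\big(\bar G(c',c)-F_c\big)\leq\sqrt2\,\zeta/2<\zeta.
\]
The argument for agent 2 is the same.

\textit{Approximation.} Choose predictors $Y_{i,k}$ with $\E_{P_k}|Y_{i,k}(U_i)-U|\to0$, and give agent $i$ the label $c(Y_{i,k}(u_i))$. The law of $(U,Y_{i,k}(U_i))$ under $P_k$ converges to that of $(U,U)$ under $\mu$, and $c(\cdot)$ is $\mu$-almost everywhere locally constant. So, with probability tending to one, every agent's label equals $c(U)$, and then the profile is good.

Put $\bar F(u):=\bar G(c(u),\dots,c(u))$. For large $k$, Proposition \ref{prop:labels} gives SCFs $f_k$, BIC under $P_k$, with
\[
\limsup_k\E_{P_k}|f_k-\bar F|\leq(2+3n)\delta.
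\]
The function $\bar F$ is $\mu$-almost everywhere continuous, and $\E_\mu|\bar F-F|\leq3\delta$. Weak convergence of distributions on $\Omega\times X$ is metrizable, so letting $\delta\to0$ and taking a diagonal sequence completes the proof.
\end{proof}

The following proposition completes the proof of Theorem \ref{thm:main}.

\begin{prop}\label{prop:nec}
An SCF that is attainable along some sequence approaching complete information is Nash incentive compatible.
\end{prop}

\begin{proof}
Only $n=2$ needs proof. Let $f_k$ attain $F$ along $(P_k)$, and let $Y_{i,k}$ be predictors as above. Draw $U$ and $V$ independently from $P_k$, and put $O_k:=f_k(V_1,U_2)$. Agent 1 does not gain by reporting $V_1$ when the profile is $U$. Agent 2 does not gain by reporting $U_2$ when the profile is $V$. Hence, for every continuous $\psi\geq0$ on $\Omega^2$,
\begin{align*}
\E\big[\psi(V,Y_{1,k}(U_1))\;U_1\cdot(O_k-f_k(U))\big]&\leq0,\\
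\E\big[\psi(Y_{2,k}(V_2),U)\;V_2\cdot(O_k-f_k(V))\big]&\leq0.
\end{align*}
Replacing both weights by $\psi(V,U)$ changes the left sides by $o(1)$.

Along a subsequence, $(V,U,O_k)$ converges in law to a triple $(V,U,O)$ in which $(V,U)$ has law $\mu\times\mu$. Let $G(v,u):=\E[O\mid V=v,U=u]$. Passing to the limit, and using that $\psi$ is arbitrary, we get
\[
u_1\cdot G(v,u)\leq u_1\cdot F(u),\qquad v_2\cdot G(v,u)\leq v_2\cdot F(v)
\]
for almost every $(v,u)$. Redefining $G(u,u):=F(u)$ preserves both inequalities.
\end{proof}

\section{Interpretation of the theorem in terms of welfare}

For weights $\lambda\in\Delta(I)$, let $W(u):=\sum_i\lambda_iu_i$. An SCF is \emph{$\lambda$-utilitarian} if it almost surely chooses an alternative $x$ that maximizes $W^x(U)$. It is \emph{dictatorial} if this holds with all the weight on one agent. Under a distribution with a positive density, an SCF is ex ante Pareto efficient, meaning that no SCF gives every agent a weakly higher and some agent a strictly higher expected payoff, if and only if it is $\lambda$-utilitarian for some $\lambda$ (Kikuchi and Koriyama 2023, Proposition 1). Our first corollary says when their impossibility theorem survives approximation.

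\begin{cor}\label{cor:eff}
Suppose that $\mu$ has a positive density. An ex ante Pareto efficient SCF is robustly attainable if and only if it is dictatorial or $\min\{n,m\}\geq3$.
\end{cor}

\begin{proof}
A dictatorial SCF agrees almost surely with a strategy-proof SCF that is almost everywhere continuous, so it is robustly attainable. The case $\min\{n,m\}\geq3$ is Theorem \ref{thm:main}(b).

Now let $F$ be $\lambda$-utilitarian with at least two positive weights. If $m=2$, take $i$ with $\lambda_i>0$. On the event $A(U)=\{i\}$, each alternative is the unique maximizer of $W$ with positive probability. So $F$ agrees almost surely with no member of $\mathcal M$, and Theorem \ref{thm:main}(a) applies.

If $n=2$, take alternatives $a\neq b$. With positive probability, the profile $u$ is such that $F$ chooses $a$ although $a$ is the unique worst alternative of agent 1. With positive probability, the profile $v$ is such that $F$ chooses $b$ although $b$ is the unique worst alternative of agent 2. Nash incentive compatibility would force $G(v,u)$ to choose both $a$ and $b$ for sure. So Proposition \ref{prop:nec} applies.
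\end{proof}

The \emph{welfare loss} of the second-best rule under a prior $P$ is
\[
\ell(P):=\E_P\Big[\max_xW^x(U)\Big]-\sup_{f\text{ BIC under }P}\E_P[W(U)\cdot f(U)].
\]
For $m=2$, let $\ell_{\mathrm{SP}}(\mu)$ be the corresponding loss of the best strategy-proof SCF under $\mu$. Write $\lambda(S):=\sum_{i\in S}\lambda_i$ for $S\subseteq I$.

\begin{cor}\label{cor:loss}
Suppose that Assumption \ref{as:mu} holds.
\begin{enumerate}
\item[(a)] If $n,m\geq3$, then $\ell(P_k)\to0$ along every sequence approaching complete information.
\item[(b)] If $m=2$, then $\limsup_k\ell(P_k)\leq\ell_{\mathrm{SP}}(\mu)$ along every such sequence, and $\ell(P_k)\to\ell_{\mathrm{SP}}(\mu)$ along some such sequence.
\item[(c)] If $m=2$, the supremum of $\ell(P)$ over all priors equals $\max_{S\subseteq I}\lambda(S)(1-\lambda(S))$. The loss of the random dictatorship with probabilities $\lambda$ never exceeds this number.
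\end{enumerate}
\end{cor}

\begin{proof}
The function $\max_xW^x$ is continuous, so first-best welfare converges along $(P_k)$. Part (a) follows from Theorem \ref{thm:main}(b). Part (b) follows from Theorem \ref{thm:main}(a) and from Proposition \ref{prop:binary} with $\psi=W^a-W^b$.

For (c), consider a profile with $A(u)=S$. Random dictatorship, which is strategy-proof, chooses $a$ with probability $\lambda(S)$ when indifferent agents select $b$. Since $-(1-\lambda(S))\leq W^a-W^b\leq\lambda(S)$, its loss at this profile is at most $\lambda(S)(1-\lambda(S))$.

For the lower bound, fix $S$ and a small $\eta>0$, and consider a distribution on two profiles. With probability $1-\lambda(S)$, the difference $u_i^a-u_i^b$ is $1$ in $S$ and $-\eta$ outside $S$. With probability $\lambda(S)$, it is $\eta$ in $S$ and $-1$ outside $S$. A strategy-proof SCF treats the two profiles alike, so it loses $\lambda(S)(1-\lambda(S))+O(\eta)$. Apply (b) to this distribution and let $\eta\to0$.
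\end{proof}

With equal weights and an even number of voters, the worst-case loss in a binary vote is thus $1/4$ per voter. Knowing the prior does not improve on the guarantee of random dictatorship.

With three or more alternatives, much less than almost complete information can be enough. It suffices that three voters with different preferences can guess which alternative should be chosen. The required accuracy does not depend on the size of the electorate.

\begin{cor}\label{cor:three}
For $m\geq3$, $\kappa\in(0,1)$ and $\delta>0$, there is $\varepsilon=\varepsilon(m,\kappa,\delta)>0$ with the following property. Take any $n\geq3$, any prior, any Borel target $x^*:\Omega\to X$, and Borel guesses $x_i(U_i)$ for $i=1,2,3$. Suppose that, with probability greater than $1-\varepsilon$, all three guesses equal $x^*(U)$ and these three agents are pairwise $\kappa$-separated. Then some BIC SCF chooses $x^*(U)$ with probability at least $1-\delta$.
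\end{cor}

\begin{proof}
Ignore the reports of the other agents, and apply Proposition \ref{prop:labels} to the three, with $\delta/3$ in place of $\delta$. Use the guesses as labels, so that the label $0$ never occurs. Let $G$ choose any alternative named by at least two agents, and be arbitrary otherwise. Condition (ii) holds for every $\zeta>0$. Take $\zeta=\delta/(3C)$, and reduce $\varepsilon$ to $\delta/3$ if necessary.
\end{proof}

\section{Conclusion}

Under a nondegeneracy condition on preferences, we have determined which rules can always be approximated without transfers when agents nearly know each other's payoffs. With two alternatives the relevant constraint is strategy-proofness. With three or more it is only incentive compatibility under complete information. For three or more agents and alternatives, the welfare loss behind the theorem of Kikuchi and Koriyama (2023) therefore vanishes with the prediction error.

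The positive result has three limitations. The designer must know the prior. Truth-telling is an equilibrium, but need not be the only one. The proof is also nonconstructive and requires a very small prediction error. Simple mechanisms and sharp rates remain to be found. So does the worst-case welfare loss over all priors when there are three or more alternatives.

\begin{thebibliography}{99}

\bibitem{AL} \textsc{Ambrus, A. and S.~E. Lu} (2014): ``Almost fully revealing cheap talk with imperfectly informed senders,'' \emph{Games and Economic Behavior}, 88, 174--189.

\bibitem{AK} \textsc{Azrieli, Y. and S. Kim} (2014): ``Pareto efficiency and weighted majority rules,'' \emph{International Economic Review}, 55, 1067--1088.

\bibitem{Ba} \textsc{Bachrach, N., Y.-C. Chen, I. Talgam-Cohen, X. Yang, and W. Zhang} (2026): ``Revenue guarantee equivalence between dominant-strategy and Bayesian mechanisms,'' arXiv:2610.29208.

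\bibitem{B} \textsc{Battaglini, M.} (2002): ``Multiple referrals and multidimensional cheap talk,'' \emph{Econometrica}, 70, 1379--1401.

\bibitem{BP} \textsc{B\"orgers, T. and P. Postl} (2009): ``Efficient compromising,'' \emph{Journal of Economic Theory}, 144, 2057--2076.

\bibitem{BD} \textsc{Brooks, B. and S. Du} (2021): ``Optimal auction design with common values: An informationally robust approach,'' \emph{Econometrica}, 89, 1313--1360.

\bibitem{CvD} \textsc{Carlsson, H. and E. van Damme} (1993): ``Global games and equilibrium selection,'' \emph{Econometrica}, 61, 989--1018.

\bibitem{CE} \textsc{Chung, K.-S. and J.~C. Ely} (2007): ``Foundations of dominant-strategy mechanisms,'' \emph{Review of Economic Studies}, 74, 447--476.

\bibitem{CM} \textsc{Cr\'emer, J. and R.~P. McLean} (1988): ``Full extraction of the surplus in Bayesian and dominant strategy auctions,'' \emph{Econometrica}, 56, 1247--1257.

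\bibitem{AGV} \textsc{d'Aspremont, C. and L.-A. G\'erard-Varet} (1979): ``Incentives and incomplete information,'' \emph{Journal of Public Economics}, 11, 25--45.

\bibitem{DS} \textsc{Dutta, B. and A. Sen} (1991): ``A necessary and sufficient condition for two-person Nash implementation,'' \emph{Review of Economic Studies}, 58, 121--128.

\bibitem{E} \textsc{Ehlers, L., D. Majumdar, D. Mishra, and A. Sen} (2020): ``Continuity and incentive compatibility in cardinal mechanisms,'' \emph{Journal of Mathematical Economics}, 88, 31--41.

\bibitem{GMP} \textsc{Gerardi, D., R. McLean, and A. Postlewaite} (2009): ``Aggregation of expert opinions,'' \emph{Games and Economic Behavior}, 65, 339--371.

\bibitem{HS} \textsc{Hart, S. and D. Schmeidler} (1989): ``Existence of correlated equilibria,'' \emph{Mathematics of Operations Research}, 14, 18--25.

\bibitem{JS} \textsc{Jackson, M.~O. and H.~F. Sonnenschein} (2007): ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, 75, 241--257.

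\bibitem{KNPW} \textsc{Kattwinkel, D., A. Niemeyer, J. Preusser, and A. Winter} (2026): ``Eliciting information from opposing factions,'' arXiv:2205.10910, version of December 2026.

\bibitem{KK} \textsc{Kikuchi, K. and Y. Koriyama} (2023): ``A general impossibility theorem on Pareto efficiency and Bayesian incentive compatibility,'' arXiv:2303.05968.

\bibitem{MP} \textsc{McLean, R. and A. Postlewaite} (2002): ``Informational size and incentive compatibility,'' \emph{Econometrica}, 70, 2421--2453.

\bibitem{M} \textsc{Myerson, R.~B.} (1997): ``Dual reduction and elementary games,'' \emph{Games and Economic Behavior}, 21, 183--202.

\bibitem{OT} \textsc{Oury, M. and O. Tercieux} (2012): ``Continuous implementation,'' \emph{Econometrica}, 80, 1605--1637.

\bibitem{PS} \textsc{Pei, H. and B. Strulovici} (2023): ``Robust implementation with costly information,'' working paper, Northwestern University.

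\bibitem{R} \textsc{Rubinstein, A.} (1989): ``The electronic mail game: Strategic behavior under `almost common knowledge','' \emph{American Economic Review}, 79, 385--391.

\end{thebibliography}

\end{document}
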